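\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}}}
\newcommand{\DLRp}{\ensuremath{\mathcal{DLR}^{+}}}
\newcommand{\DLRpm}{\ensuremath{\mathcal{DLR}^{\pm}}}
\newcommand{\DLRs}{\ensuremath{\mathcal{DLR}^{s}}}
\newcommand{\KB}{\ensuremath{\mathcal{KB}}}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\NExp}{\textsc{NExpTime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gob}{{\circledcirc}}
\newcommand{\lob}{{\odot}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\sm}{\operatorname{sum}}
\newcommand{\vc}{\operatorname{vec}}

\title{Counting over Nested and Overlapping Projections in the Description Logic \DLRp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Artale, Franconi, Pe\~naloza and Sportelli proved that the $n$-ary description logic \DLRp{} is \Exp-complete under two conditions: the projections form a multitree, and cardinalities above one span a single edge of it. They left open whether the second condition is needed for decidability. We remove it, and we weaken the first to a \emph{safety} condition on the projections that count. Reasoning in safe knowledge bases is \Exp-complete, with unbounded arities and numbers in binary. For binary numbers the condition is optimal: if one fixes the attribute sets that may occur and the projections that may count, a single unsafe projection makes satisfiability \NExp-hard. For models with finite concepts and relations the boundary is different. Satisfiability is then \Exp-complete on multitrees, with arbitrary cardinalities, and \NExp-hard on every other family of attribute sets, even without counting.
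\end{abstract}

\section{Introduction}

We study the description logic \DLRp{} of Artale, Franconi, Pe\~naloza and Sportelli~\cite{AFPS}, which adds labelled tuples, counting projections and objectification to \DLR~\cite{CDL08}. The full logic is undecidable. The main theorem of~\cite{AFPS}, which builds on~\cite{AF}, is that a fragment called \DLRpm{} is \Exp-complete.

That fragment excludes some common database schemas. Consider a timetable $\mathtt{Lecture}(\mathtt{room},\mathtt{slot},\mathtt{teacher})$ with two keys and a bound on the teaching load:
\begin{align*}
\pi[\mathtt{room},\mathtt{slot}]\mathtt{Lecture}&\sqsubseteq\pi^{\le1}[\mathtt{room},\mathtt{slot}]\mathtt{Lecture}\\
\pi[\mathtt{teacher},\mathtt{slot}]\mathtt{Lecture}&\sqsubseteq\pi^{\le1}[\mathtt{teacher},\mathtt{slot}]\mathtt{Lecture}\\
\mathtt{Professor}&\sqsubseteq\exists^{\le 20}[\mathtt{teacher}]\mathtt{Lecture}.
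\end{align*}
Both conditions defining \DLRpm{} fail. The keys overlap, so the projections do not form a multitree. Moreover, the last axiom counts beyond one across the intermediate projection on $\mathtt{teacher},\mathtt{slot}$. Whether counting of this kind preserves decidability is left open in~\cite{AFPS}, even for multitrees.

We define a fragment \DLRs{} of \emph{safe} knowledge bases. It contains the example, all multitree knowledge bases with arbitrary cardinalities, and all knowledge bases without counting. With numbers written in binary, we prove the following.
\begin{itemize}
\item Reasoning in \DLRs{} is \Exp-complete (Corollary~\ref{cor:main}). In particular, the second condition of \DLRpm{} can be dropped at no cost.
\item For multitree knowledge bases with arbitrary cardinalities, reasoning over models with finite concepts and relations is \Exp-complete (Corollary~\ref{cor:fin}).
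\item Unless $\Exp=\NExp$, neither result can be extended to a larger class defined by the attribute sets that may occur and the projections that may count (Corollary~\ref{cor:dich}).
\end{itemize}
The two settings do differ: without the multitree condition, finite satisfiability is undecidable for safe knowledge bases (Theorem~\ref{th:undec}).

\section{The Description Logic \DLRp}

We recall the logic from~\cite{AFPS}. There are finite sets of concept names $CN$, relation names $RN$, individuals $o$ and attributes $U$, with at least two attributes. Each relation name has a \emph{signature} $\tau(RN)$, a set of at least two attributes. Concepts and relations are given by
\begin{align*}
C&\to CN\mid\neg C\mid C\sqcap C\mid\exists^{\ge q}[U]R\mid\gob R\mid\lob RN\\
R&\to RN\mid R\setminus R\mid R\sqcap R\mid R\sqcup R\mid\sigma_{U:C}R\mid\pi^{\lessgtr q}[X]R.
\end{align*}
Here $q\ge1$, the symbol $\lessgtr$ stands for $\le$ or $\ge$, $U\in\tau(R)$, and $X\subsetneq\tau(R)$ with $|X|\ge2$. The relation $\pi^{\lessgtr q}[X]R$ has signature $X$, and the other relation constructors preserve signatures. We omit the bound ``$\ge1$'' and use $\top$, $\bot$, $\sqcup$, $\equiv$ and $\exists^{\le q}$ as the usual abbreviations.

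A \emph{knowledge base} (KB) consists of a TBox of inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$, and an ABox of assertions $CN(o)$, $RN(U_1{:}o_1,\dots,U_n{:}o_n)$, $o_1=o_2$ and $o_1\ne o_2$. As in~\cite{AFPS}, renaming axioms are eliminated beforehand by choosing one name for each attribute. We assume that signatures match in Boolean combinations, inclusions and assertions; mismatched ones have a trivial meaning and are easily removed. Numbers are written in binary.

A \emph{$Y$-tuple} over $\Delta$ is a function $t\colon Y\to\Delta$, where $Y$ is any nonempty set of attributes. Its restriction to $X\subseteq Y$ is $t[X]$. An \emph{interpretation} $\I$ has a nonempty domain $\Delta$. It maps individuals to elements (not necessarily distinct), concept names to subsets of $\Delta$, and each $RN$ to a set of $\tau(RN)$-tuples. It also has \emph{objectification functions} $\imath$ and $\ell_{RN}$, each an injection from the set of all tuples over $\Delta$ into $\Delta$. The Boolean operators, inclusions and assertions have their usual meaning, and
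\begin{align*}
(\exists^{\ge q}[U]R)^\I&=\{d: |\{t\in R^\I:t[U]=d\}|\ge q\},\\
(\pi^{\lessgtr q}[X]R)^\I&=\{s:1\le|\{t\in R^\I:t[X]=s\}|\lessgtr q\},\\
(\sigma_{U:C}R)^\I&=\{t\in R^\I:t[U]\in C^\I\},\\
(\gob R)^\I&=\imath(R^\I),\qquad(\lob RN)^\I=\ell_{RN}(RN^\I).
\end{align*}
For $X=\{U\}$, we read $t[X]$ as the element $t[U]$, and $\pi[X]$ as $\exists[U]$. The axiom $\pi[X]R\sqsubseteq\pi^{\le1}[X]R$ says that $X$ is a \emph{key} of $R$.

The injectivity of $\imath$ forces $\Delta$ to be infinite. Following database usage, we call a model \emph{finite} if every concept name and relation name has a finite extension. A KB is \emph{finitely satisfiable} if it has such a model.

\section{The \DLRs{} Fragment of \DLRp}

The \emph{projection signature} $\T$ of a KB consists of all singleton sets of attributes and the signatures of all its relation names and relation subexpressions. Its members are called \emph{nodes}. There is an \emph{edge} $Y\to X$, and $X$ is a \emph{child} of $Y$, if $X\subsetneq Y$ and no node lies strictly between them. The family $\T$ is a \emph{multitree} if there is at most one directed path between any two nodes.

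A \emph{projection} is a subexpression $\pi^{\lessgtr q}[X]R$, or a subexpression $\exists^{\ge q}[U]R$, in which case $X=\{U\}$. It is \emph{counting} unless its bound is ``$\ge1$''. For a counting projection, we call $(\tau(R),X)$ a \emph{counted pair} of the KB.

The fragment \DLRpm{} requires that $\T$ be a multitree, and that $\tau(R)\to X$ be an edge whenever $q>1$. We replace both requirements by the following one.

\begin{definition}
Two nodes \emph{clash} if neither contains the other and some node contains both. A pair of nodes $(W,X)$ with $X\subsetneq W$ is \emph{safe} if there are no clashing nodes $V,Z$ such that
\[X\subseteq V\cap Z\quad\text{and}\quad V\subseteq W.\]
A KB is \emph{safe}, or a \emph{\DLRs{} KB}, if all its counted pairs are safe.
\end{definition}

Safety can be checked in polynomial time.

\begin{lemma}\label{lem:multi}
The following are equivalent: (i) $\T$ is a multitree; (ii) clashing nodes are always disjoint; (iii) all pairs are safe.
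\end{lemma}
\begin{proof}
Suppose that $V,Z\subseteq Y$ clash and $U\in V\cap Z$. Then $(V,\{U\})$ is unsafe. There is also a path from $Y$ to $\{U\}$ through $V$, and a different one through $Z$. So (i) and (iii) each imply (ii).

By definition, (ii) implies (iii). Finally, two different paths from $Y$ to $X$ are different maximal chains of nodes between $X$ and $Y$, so their union is not a chain. It therefore contains two clashing nodes, both of which contain $X$. So (ii) implies (i).\qed
\end{proof}

\section{Expressiveness of \DLRs}

By Lemma~\ref{lem:multi}, \DLRs{} contains all multitree KBs, and hence \DLRpm. A KB without counting is safe however its projections overlap. A pair $(W,X)$ is also safe whenever the nodes containing $X$ form a chain, which covers the three axioms of the timetable. A bound on the number of lectures per $\mathtt{slot}$ would be unsafe there, because the two keys clash.

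Safety ensures that a fresh witness for one projection does not disturb the count of another. This idea comes from the non-key-conflicting inclusion dependencies of Cal\`i, Lembo and Rosati~\cite{CLR}. Related separation arguments are used for $\mathcal{DLR}_{\mathit{ifd}}$~\cite{CDL01}, and for combining frontier-one rules with description logics~\cite{AB}. In those settings the higher-arity dependencies are separate axioms, which need to be checked only on the data. In \DLRs, upper and lower bounds on sets of attributes are constructors that can be nested and negated, and they constrain anonymous tuples too. On the other hand, those formalisms admit some dependencies whose \DLRp{} encoding is unsafe, and we do not claim to subsume them. Some restriction is needed, as in the guarded fragment, which becomes undecidable with functionality statements~\cite{Gr}.

\section{Mapping \DLRs{} to Type Constraints}\label{sec:main}

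The proof in~\cite{AFPS} reifies every node and translates the KB into $\mathcal{ALCQI}$. In our setting, such a translation would have to make different role chains commute and to count along chains. We use type elimination~\cite{Pr} instead. The type of a tuple describes all its projections at once, and a count along a path is stored as a partial sum at each node of the path.

Fix a \DLRp{} knowledge base \KB. For each projection $e$, of $R$ on $X$ with bound $q$, fix one path from $\tau(R)$ to $X$. Put $N_e=q+1$ if $e$ is counting, and $N_e=1$ otherwise. Truncating a cardinal $n$ at $N_e$ does not change whether $1\le n\lessgtr q$.

A \emph{label} for a non-singleton node $Z$ consists of a set of relation subexpressions of signature $Z$, and a number in $\{0,\dots,N_e\}$ for each $e$ whose path visits $Z$. A label for a singleton consists of a set of concept subexpressions, and such a number for every projection $e$ that is a concept. All singletons thus have the same labels.

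A \emph{$Y$-type} $\theta$ assigns a label $\theta_Z$ to every node $Z\subseteq Y$. We write $\theta_Z(e)$ for its numbers. The following must hold for all expressions eligible for a label of $Z$.
\begin{description}
\item[(T1)] $\theta_Z$ respects $\neg,\sqcap,\sqcup,\setminus$. If it contains the left side of a TBox inclusion, then it contains the right side.
\item[(T2)] $\sigma_{U:C}R\in\theta_Z$ iff $R\in\theta_Z$ and $C\in\theta_{\{U\}}$.
\item[(T3)] A projection $e$ with bound $\lessgtr q$ belongs to $\theta_Z$ iff $1\le\theta_Z(e)\lessgtr q$.
\item[(T4)] If $\tau(R)=Z$ and $e$ is any projection of $R$, then $\theta_Z(e)=1$ when $R\in\theta_Z$, and $\theta_Z(e)=0$ otherwise.
\end{description}
The notations $E\in\theta$ and $\theta(e)$ refer to the top label $\theta_Y$, and $\theta|X$ is the restriction of $\theta$ to the nodes contained in $X$. We identify the types of different singletons and call them \emph{element types}. The others are \emph{tuple types}. A type has polynomial size, so there are at most exponentially many.

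Let $f$ be one of the symbols $\imath,\ell_{RN}$, and write $f(R)$ for the corresponding concept $\gob R$ or $\lob RN$. The \emph{$f$-tag} of a tuple type $\theta$ is the set of those $R\in\theta$ for which $f(R)$ occurs in \KB. The $f$-tag of an element type $\alpha$ is $\{R:f(R)\in\alpha\}$.

A \emph{structure} consists of a set $\Delta$ of elements and a set of tuples over $\Delta$. The signatures of these tuples are non-singleton nodes, and the set is closed under projection on such nodes. Elements and tuples are both called \emph{objects}: a $Y$-tuple is a $Y$-object, and an element is an $X$-object for every singleton $X$. Each $Y$-object $t$ carries a $Y$-type $\tp(t)$, and $\tp(t[Z])=\tp(t)|Z$ for all nodes $Z\subseteq Y$.

Let $\varepsilon\colon Y\to X$ be an edge. For an $X$-object $s$, let $\mu_\varepsilon(s)$ be the multiset of the types of the $Y$-tuples $t$ with $t[X]=s$. For a multiset $\mu$ of $Y$-types and an $X$-type $\alpha$, put
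\[
\sm_\varepsilon(\mu)=\Big(\min\big(N_e,\textstyle\sum_{\theta\in\mu}\theta(e)\big)\Big)_e,
\qquad \vc_\varepsilon(\alpha)=(\alpha(e))_e,
\]
where $e$ ranges over the projections whose path uses $\varepsilon$. A \emph{quasimodel} is a structure, together with a map from individuals to elements, that satisfies the following.
\begin{description}
\item[(Q1)] $\sm_\varepsilon(\mu_\varepsilon(s))=\vc_\varepsilon(\tp(s))$ for every edge $\varepsilon\colon Y\to X$ and $X$-object $s$.
\item[(Q2)] For every $f$, each nonempty $f$-tag is carried by as many tuples as elements.
\item[(Q3)] $\Delta$ is infinite and, for every $f$, there are $|\Delta|$ elements with empty $f$-tag.
\item[(Q4)] The equalities and inequalities of the ABox hold. Every asserted element or tuple is an object whose type contains the asserted name.
\end{description}
The \emph{blank} label is the unique singleton label that respects $\neg$ and $\sqcap$, has all numbers $0$, and contains no concept name, projection or objectification. It is a type exactly when it respects the TBox.

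\begin{lemma}\label{lem:quasi}
\KB{} is satisfiable iff it has a quasimodel. It is finitely satisfiable iff it has a quasimodel with finitely many tuples and finitely many non-blank elements.
\end{lemma}
\begin{proof}
($\Rightarrow$) Given a model $\I$, take its domain, the tuples of all relation names, and their projections on non-singleton nodes. By induction on $R$, every tuple of every $R^\I$ is included. Label each $Z$-object $s$ with the expressions that it satisfies. For a projection $e$ of $R$ whose path visits $Z$, give $s$ the number
\begin{equation}\label{eq:count}
\min\big(N_e,\ |\{t\in R^\I:t[Z]=s\}|\big).
\end{equation}
The labels of an object and its projections form a type. Grouping the tuples $t\in R^\I$ with $t[X]=s$ by the value of $t[Y]$ gives (Q1). The function $f$ itself is a bijection as required by (Q2). It maps the $|\Delta|$ tuples with a single attribute to elements with empty $f$-tag, which gives (Q3). Condition (Q4) is clear. If $\I$ is finite, then every $R^\I$ is finite, so almost all elements are blank.

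($\Leftarrow$) Interpret each name as the set of objects whose type contains it. By (Q2), we can define each $f$ as a tag-preserving bijection between the tuples and the elements with nonempty $f$-tag. At most $|\Delta|$ tuples over $\Delta$ remain. By (Q3), we can map them injectively to elements with empty $f$-tag.

We show by induction that every subexpression denotes exactly the set of objects whose type contains it. Boolean operators and selections follow from (T1) and (T2), and objectifications from the choice of $f$. Let $e$ be a projection of $R$. We claim that $\tp(s)(e)$ equals~\eqref{eq:count} for each node $Z$ on the path of $e$ and each $Z$-object $s$. At $Z=\tau(R)$ this follows from (T4) and the hypothesis for $R$. It passes along each edge by (Q1), by closure under projection, and by the identity
\[\min\Big(N,\sum_j\min(N,n_j)\Big)=\min\Big(N,\sum_jn_j\Big).\]
Every member of $e^\I$ is a projection of a tuple of $R^\I$, and hence an object. So (T3) completes the induction.

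The TBox now holds by (T1), and the ABox by (Q4). If there are finitely many tuples and non-blank elements, then the model is finite.\qed
\end{proof}

We next reduce the existence of a quasimodel to conditions on types. A \emph{fibre} of an $X$-type $\alpha$ along $\varepsilon\colon Y\to X$ is a finite multiset $\mu$ of $Y$-types, all restricting to $\alpha$, with $\sm_\varepsilon(\mu)=\vc_\varepsilon(\alpha)$. It is a \emph{$\Theta$-fibre} if its members belong to the set $\Theta$. A set $\Theta$ of types is \emph{closed} if the following hold for every node $Y$ and every $Y$-type $\theta\in\Theta$.
\begin{description}
\item[(C1)] All restrictions of $\theta$ are in $\Theta$.
\item[(C2)] Along every edge into $Y$, the type $\theta$ has a $\Theta$-fibre.
\item[(C3)] Along every edge $Y\to X$, some $\Theta$-fibre of $\theta|X$ contains $\theta$.
\item[(C4)] For every $f$, if the $f$-tag of $\theta$ is nonempty, then it is the $f$-tag of both a tuple type and an element type in $\Theta$.
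\end{description}
These requirements on $\theta$ are monotone in $\Theta$. Starting from all types and repeatedly deleting those that violate them therefore yields the greatest closed set $\Theta^*$.

A \emph{core} is a structure, with a map on individuals satisfying (Q4), whose only objects are the named elements, the asserted tuples and their projections. A core has polynomial size. It is \emph{admissible} if its types are in $\Theta^*$ and each of its multisets $\mu_\varepsilon(s)$ is contained in a $\Theta^*$-fibre of $\tp(s)$ along $\varepsilon$.

\begin{theorem}\label{th:main}
A \DLRs{} KB is satisfiable iff it has an admissible core and, for every $f$, the set $\Theta^*$ contains an element type with empty $f$-tag.
\end{theorem}
\begin{proof}
($\Rightarrow$) Take a quasimodel. Every finite submultiset of $\mu_\varepsilon(s)$ extends to a fibre inside $\mu_\varepsilon(s)$. Indeed, for each $e$ it suffices to include $N_e$ members with $\theta(e)>0$, or all such members if there are fewer. Together with (Q2), this shows that the set of realised types is closed, and hence contained in $\Theta^*$. It also shows that the core contained in the quasimodel is admissible. The last condition follows from (Q3).

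($\Leftarrow$) Call an edge \emph{tight} if it lies on the path of a counting projection, and \emph{loose} otherwise. We build an increasing sequence of countable structures with types in $\Theta^*$, all satisfying the following invariant.
\begin{quote}
$(*)$ For every tight edge $\varepsilon$, each $\mu_\varepsilon(s)$ is contained in a $\Theta^*$-fibre of $\tp(s)$.
\end{quote}
The first structure is the disjoint union of the core and $\aleph_0$ copies of each type in $\Theta^*$. A copy of an element type is an element of that type. A copy of a tuple type is a tuple of that type with pairwise distinct components, together with its projections. In a copy, each $\mu_\varepsilon(s)$ has at most one member. So $(*)$ follows from (C1)--(C3) and admissibility.

Let $Y\to X$ be an edge, $s$ an $X$-object, and $\theta\in\Theta^*$ a $Y$-type with $\theta|X=\tp(s)$. To \emph{attach} $\theta$ to $s$, extend $s$ to a $Y$-tuple $t$ by putting pairwise distinct fresh elements at the attributes in $Y\setminus X$. For each node $Z\subseteq Y$ with $Z\not\subseteq X$, add the object $t[Z]$ with type $\theta|Z$. Each added object contains a fresh element, so it is new. For $Z\subseteq X$, the object $t[Z]=s[Z]$ already has type $\theta|Z$. The result is thus a structure.

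To obtain the next structure, treat all edges $\varepsilon\colon Y\to X$ and all present $X$-objects $s$ simultaneously, using different fresh elements in different attachments.
\begin{itemize}
\item If $\varepsilon$ is tight, choose a $\Theta^*$-fibre of $\tp(s)$ containing $\mu_\varepsilon(s)$, and attach its missing members to $s$, with multiplicity. If $\mu_\varepsilon(s)$ is already a fibre, attach nothing.
\item If $\varepsilon$ is loose, choose a $\Theta^*$-fibre of $\tp(s)$ by (C2), and attach all its members to $s$.
\end{itemize}

\emph{Claim.} Suppose that an attachment to $s$ along $Y\to X$ changes $\mu_\delta(s')$, where $s'$ is an old object and $\delta\colon V\to Z$ is tight. Then $\delta$ is $Y\to X$ and $s'=s$.

To see this, let $t$ be the attached tuple. Then $V\subseteq Y$, the tuple $t[V]$ is new, and $t[Z]=s'$ is old. Hence $V\not\subseteq X$ and $Z\subseteq X$. Since $\delta$ is tight, there is a counted pair $(W,X_0)$ with $X_0\subseteq Z\subsetneq V\subseteq W$. Both $V$ and $X$ contain $X_0$, so by safety they do not clash. Both lie inside $Y$, so they are comparable, and therefore
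\[Z\subseteq X\subsetneq V\subseteq Y.\]
As $V\to Z$ and $Y\to X$ are edges, $Z=X$ and $V=Y$. Then $s'=t[X]=s$, which proves the claim.

By the claim, for every old object $s$ and tight edge $\varepsilon$, the multiset $\mu_\varepsilon(s)$ becomes exactly the chosen fibre. For a new object $s$, every tuple projecting on $s$ comes from the attachment that created $s$. So each $\mu_\varepsilon(s)$ has at most one member, and (C1)--(C3) apply. Thus $(*)$ is preserved.

Consider the union of the sequence. Along a tight edge, $\mu_\varepsilon(s)$ is a fibre one step after $s$ appears and never changes again, so (Q1) holds. Along a loose edge, every relevant $e$ has $N_e=1$. If $\tp(s)(e)=1$, the attached fibre has a member with $\theta(e)=1$. If $\tp(s)(e)=0$, then (C3) gives $\theta(e)=0$ for every $\theta\in\mu_\varepsilon(s)$. So (Q1) holds here too.

Every type in $\Theta^*$ is realised exactly $\aleph_0$ times, and no other type is realised. Hence (C4) gives (Q2), and the hypothesis on empty tags gives (Q3). The core gives (Q4). Lemma~\ref{lem:quasi} now yields a model.\qed
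\end{proof}

\begin{corollary}\label{cor:main}
Satisfiability of \DLRs{} KBs is \Exp-complete. So is deciding whether \KB{} entails an axiom $\varphi$, when $\KB\cup\{\varphi\}$ is safe.
\end{corollary}
\begin{proof}
Let $\mu$ be a finite multiset of $Y$-types from $\Theta$ that restrict to $\alpha$. It extends to a $\Theta$-fibre iff $\vc_\varepsilon(\alpha)$ can be reached from $\sm_\varepsilon(\mu)$ by truncated additions of such types. This is reachability in a graph of exponential size. Hence $\Theta^*$ can be computed, and all cores can be enumerated and tested, in exponential time.

Entailment reduces to unsatisfiability by adding a counterexample, with fresh names $A$, $RN'$ and $o'$.
\begin{itemize}
\item For $C_1\sqsubseteq C_2$, add $A(o')$ and $A\sqsubseteq C_1\sqcap\neg C_2$.
\item For $R_1\sqsubseteq R_2$, add $A(o')$ and $A\sqsubseteq\exists[U](R_1\setminus R_2)$, for some $U\in\tau(R_1)$.
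\item For $CN(o)$, add $A(o)$ and $A\sqsubseteq\neg CN$.
\item For $RN(t)$, add $RN'(t)$ and $RN'\sqsubseteq RN'\setminus RN$.
\item For an equality or inequality, add its negation.
\end{itemize}
The result has the same nodes and counted pairs as $\KB\cup\{\varphi\}$.

For hardness, recall that satisfiability of $\mathcal{ALC}$ TBoxes with one role $r$ is \Exp-hard, and that satisfiable ones have models with a finite domain (see~\cite{DLH}). Take a fresh concept name $A$ and a relation name $RN$ with two different attributes $U,U'$. Recursively replace $\exists r.C$ by $\exists[U]\sigma_{U':A\sqcap C}RN$, intersect the left side of each inclusion with $A$, and assert $A(o)$. A model of the result, restricted to $A$, is a model of the TBox. Conversely, a model of the TBox with finite domain gives a finite model of the result: let $A$ be that domain, pad the pairs of $r$ to tuples, and add infinitely many unused elements. This reduction needs no counting and works with any one non-singleton node.\qed
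\end{proof}

\section{Mapping Finite Satisfiability to Linear Constraints}

In a finite model, the numbers of objects of different types must balance. We express this by linear constraints with positivity conditions, following the method used for $\mathcal{ALCQI}$ by Lutz, Sattler and Tendera~\cite{LST}, and for the guarded two-variable fragment with counting by Pratt-Hartmann~\cite{PH}. We first set aside the requirement that a tuple be determined by its components.

A \emph{network} consists of finitely many abstract elements and, for each non-singleton node $Y$, finitely many abstract $Y$-objects, all with types. For each edge $\varepsilon\colon Y\to X$ it has a map $p_\varepsilon$ from $Y$-objects to $X$-objects, with $\tp(p_\varepsilon(a))=\tp(a)|X$. It must satisfy (Q1) and (Q2), where $\mu_\varepsilon(s)$ is now the multiset of types in $p_\varepsilon^{-1}(s)$. It must also contain a core on which the maps $p_\varepsilon$ are the actual projections.

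\begin{theorem}\label{th:net}
A KB whose projection signature is a multitree is finitely satisfiable iff it has a network and the blank label is a type.
\end{theorem}
\begin{proof}
($\Rightarrow$) The quasimodel of Lemma~\ref{lem:quasi} has blank elements. Deleting those that are unnamed and occur in no tuple leaves a network.

($\Leftarrow$) We separate objects with equal components by passing to a cyclic cover. Let $m$ exceed the number of objects. Choose a map $h$ from objects to $\mathbb Z_m$ that is zero on the core, and injective and nonzero elsewhere.

The children of a non-singleton node $Y$ cover $Y$, so there are at least two of them. They pairwise clash, so by Lemma~\ref{lem:multi} they partition $Y$. Mark one edge leaving each such $Y$. For $g\in\mathbb Z_m$, put
\[
p'_\varepsilon(a,g)=\begin{cases}(p_\varepsilon(a),\,g+h(a))&\text{if $\varepsilon$ is marked,}\\(p_\varepsilon(a),\,g)&\text{otherwise.}\end{cases}
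\]
For an element $a$, let $v(a,g)=(a,g)$. For a $Y$-object $a$ with $|Y|\ge2$, let $v(a,g)$ be the $Y$-tuple whose projection along each edge $\varepsilon\colon Y\to X$ is $v(p'_\varepsilon(a,g))$. This is well defined because the children partition $Y$.

We show by induction on $|Y|$ that $v$ is injective. Suppose that $v(a,g)=v(b,g')$, with $|Y|\ge2$. By the hypothesis, $p'_\varepsilon(a,g)=p'_\varepsilon(b,g')$ for all edges leaving $Y$. An unmarked edge gives $g=g'$, and the marked edge then gives $h(a)=h(b)$. So either $a=b$, or both are core tuples. In the latter case they agree on all children of $Y$, and again $a=b$.

Give $v(a,g)$ the type of $a$. This defines a structure. For every $(s,g)$, forgetting the second coordinate is a type-preserving bijection from the $p'_\varepsilon$-preimage of $(s,g)$ onto $p_\varepsilon^{-1}(s)$, so (Q1) holds. The number of objects of each type is multiplied by $m$, so (Q2) holds. Since $h$ vanishes on the core, $a\mapsto v(a,0)$ embeds the core, which gives (Q4). Adding $\aleph_0$ blank elements gives (Q3) and preserves the other conditions. Now apply Lemma~\ref{lem:quasi}.\qed
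\end{proof}

\begin{lemma}\label{lem:lp}
The existence of a network is decidable in exponential time.
\end{lemma}
\begin{proof}
We try each core in turn. For each edge $\varepsilon\colon Y\to X$ and $X$-type $\alpha$, define a directed multigraph $\Gamma_{\varepsilon,\alpha}$. Its vertices are a source and all nonnegative integer vectors $u\le\vc_\varepsilon(\alpha)$. It has the following arcs, each carrying a multiset of $Y$-types.
\begin{itemize}
\item An arc from the source to the zero vector carries the empty multiset.
\item For each core object $s$ of type $\alpha$, a \emph{core arc} carries $\mu_\varepsilon(s)$, computed in the core. It leads from the source to $\sm_\varepsilon(\mu_\varepsilon(s))$. If this vector is not a vertex, we reject the core.
\item For each vector $u$ and $Y$-type $\theta$ with $\theta|X=\alpha$, an arc carrying $\{\theta\}$ leads from $u$ to $(\min(N_e,u_e+\theta(e)))_e$, provided that this is a vertex.
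\end{itemize}
Apart from loops, the graph is acyclic. Along any walk from the source to $\vc_\varepsilon(\alpha)$, the multisets add up to a fibre of $\alpha$.

Take a nonnegative unknown $x_\theta$ for each type and $y_a$ for each arc, subject to the following constraints.
\begin{description}
\item[(S1)] In each $\Gamma_{\varepsilon,\alpha}$, the $y_a$ form a flow of value $x_\alpha$ from the source to $\vc_\varepsilon(\alpha)$.
\item[(S2)] For each $\varepsilon\colon Y\to X$ and $Y$-type $\theta$, we have $x_\theta=\sum_a n_{a,\theta}\,y_a$. Here $a$ ranges over the arcs of $\Gamma_{\varepsilon,\theta|X}$, and $n_{a,\theta}$ is the multiplicity of $\theta$ on $a$.
\item[(S3)] For each $f$ and nonempty $f$-tag, the sum of $x_\theta$ over the tuple types with that tag equals the sum over the element types with that tag.
\item[(S4)] If $x_\theta>0$, then $x_{\theta|X}>0$ for every restriction $\theta|X$.
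\item[(S5)] Each core arc has $y_a\ge1$, and each $x_\theta$ is at least the number of core objects of type $\theta$.
\end{description}

A network containing the core gives an integer solution. Let $x_\theta$ count the objects of type $\theta$. Represent each $p_\varepsilon^{-1}(s)$ by a walk that begins with the core arc of $s$, or with the empty arc if $s$ is not in the core, and then lists the remaining objects. Let $y_a$ count the uses of $a$.

Conversely, take an integer solution. Create $x_\theta$ objects of each type $\theta$, including the core objects. For each $\varepsilon$ and $\alpha$, decompose the flow on the non-loop arcs into $x_\alpha$ paths. Assign these paths bijectively to the objects of type $\alpha$. By (S5), each core object can be given a path that begins with its own arc. Every object of type $\alpha$ now has a fibre.

It remains to account for loops. If a loop $a$ at $u$ carries $\{\theta\}$ and $y_a>0$, then $x_\alpha>0$ by (S2) and (S4). Add $y_a$ copies of $\theta$ to one of the assigned fibres. It remains a fibre, because $\theta(e)>0$ implies $u_e=N_e$, and hence $\alpha(e)=N_e$.

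By (S2), each $Y$-type $\theta$ now occurs exactly $x_\theta$ times in the fibres along $\varepsilon$. We can therefore define $p_\varepsilon$ by distributing the $Y$-objects over these fibres, placing each core tuple over its actual projection. Then (Q1) holds, and (S3) gives (Q2). So we have a network.

Finally, (S1)--(S3) are homogeneous linear equations of exponential total size. Their nonnegative rational solutions are closed under addition and positive scaling. By linear programming, find the unknowns that are positive in some solution. If $x_\theta$ is among them and some $x_{\theta|X}$ is not, add the equation $x_\theta=0$, which (S4) forces, and repeat. This happens at most once per type. At the end, a solution of maximal support satisfies (S4). An integer solution of (S1)--(S5) exists iff this support contains all unknowns that (S5) requires to be positive, since we can then scale the solution.\qed
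\end{proof}

The reductions in the proof of Corollary~\ref{cor:main} are also valid for finite models. With Theorem~\ref{th:net} and Lemma~\ref{lem:lp}, they give the following.

\begin{corollary}\label{cor:fin}
Finite satisfiability is \Exp-complete for KBs whose projection signature is a multitree, with no restriction on cardinalities. So is entailment of $\varphi$ over finite models, when the projection signature of $\KB\cup\{\varphi\}$ is a multitree.
\end{corollary}

\section{Optimality of the Restrictions}

A \emph{frame} $(\T,\K)$ specifies a fragment of \DLRp. Here $\T$ is a finite family of nonempty attribute sets that contains the singletons of its attributes and at least one larger set. The set $\K$ consists of pairs $(W,X)$ from $\T$ with $X\subsetneq W$. A KB is \emph{over} the frame if its nodes belong to $\T$ and its counted pairs belong to $\K$. Clashes and safety in a frame are evaluated in $\T$.

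We use the following result~\cite[Corollary~3.3]{To}, which is derived from~\cite[Theorem~6.1.2]{BGG}. There is a finite set of tiles, with horizontal and vertical matching conditions, for which this problem is \NExp-hard: given a word $w$ of $n$ tiles, can the $2^{n+1}\times2^{n+1}$ torus be tiled so that its first row begins with $w$? Parts (a) and (b) below adapt the two ways in which Tobies~\cite{To} makes the positions of the torus unique.

\begin{theorem}\label{th:hard}
Fix a frame $(\T,\K)$ and consider the KBs over it.
\begin{enumerate}
\item[(a)] If $\K$ contains an unsafe pair, then satisfiability is \NExp-hard, with numbers in binary.
\item[(b)] If $\T$ is not a multitree and $\K$ contains all pairs, then satisfiability is \NExp-hard even when counting is used only for keys.
\item[(c)] If $\T$ is not a multitree, then finite satisfiability is \NExp-hard, even when $\K=\emptyset$.
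\end{enumerate}
\end{theorem}
\begin{proof}
In each case there are clashing nodes $M,M'$ inside a node $Y$, and a node $X\subseteq M\cap M'$. In (a), choose them so that $M\subseteq W$ for an unsafe pair $(W,X)\in\K$. In (b) and (c), use Lemma~\ref{lem:multi} and let $X$ be a singleton. Fix $U_0\in X$, $U\in M\setminus M'$ and $U'\in M'\setminus M$.

\emph{The common axioms.} Put $k=2n+2$, so that the torus has $2^k$ positions. A \emph{record} is a string of $r=k+O(1)$ bits. It is \emph{legal} if it encodes a position and a tile that $w$ permits at that position. For $1\le i\le r$, use relation names $G,B_i$ of signature $M$, names $G',B'_i$ of signature $M'$, and names $E,L_i,L'_i$ of signature $Y$. Membership in the $B_i$ gives each $G$-tuple a record, and membership in the $B'_i$ does the same for $G'$. The axioms
\begin{align*}
\pi[M](E\sqcap L_i)&\sqsubseteq G\sqcap B_i,&\pi[M](E\setminus L_i)&\sqsubseteq G\setminus B_i,\\
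\pi[M'](E\sqcap L'_i)&\sqsubseteq G'\sqcap B'_i,&\pi[M'](E\setminus L'_i)&\sqsubseteq G'\setminus B'_i
\end{align*}
copy the records of both projections onto each $E$-tuple.

We can thus write Boolean combinations $E_=,E_\to,E_\uparrow$ of $E,L_i,L'_i$, of polynomial size, that select certain $E$-tuples with two legal records. In $E_=$ the records are equal. In $E_\to$ the second position is the right neighbour of the first and the tiles match. The relation $E_\uparrow$ is defined likewise with the upper neighbour. Add
\[
G\sqsubseteq\pi[M]E_\to\sqcap\pi[M]E_\uparrow,\quad
G'\sqsubseteq\pi[M']E_=,\quad A\sqsubseteq\exists[U_0]G,\quad A(o).
\]

In a model, call the $G$-tuples \emph{cells}, and call a class of cells with equal $X$-projections a \emph{block}. There is at least one block. A cell $c'$ is a \emph{right successor} of $c$ if there are $t\in E_\to$ and $t'\in E_=$ with
\[t[M]=c,\qquad t[M']=t'[M'],\qquad t'[M]=c'.\]
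Upper successors are defined using $E_\uparrow$. Every cell has a legal record and successors of both kinds. These lie in its own block, since $X\subseteq M\cap M'$. Hence every block contains all $2^k$ positions, and a block with exactly $2^k$ cells defines a tiling.

Conversely, a tiling gives a finite \emph{standard model} of these axioms, on a countably infinite domain. Take distinct elements $d_p$ for the positions $p$, and a further element $*$. For all $p,p'$, let $E$ contain the tuple with $d_p$ at $U$, $d_{p'}$ at $U'$, and $*$ elsewhere. Its $M$-projection depends only on $p$, and its $M'$-projection only on $p'$. Let $G$ and $G'$ consist of these projections, with the records that the tiling gives to $p$ and $p'$, and interpret $L_i,L'_i$ accordingly. Put $o^\I=*$ and $A^\I=\{*\}$.

In each case, it remains to add axioms that force blocks of size $2^k$ and hold in an expansion of the standard model.

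(a) Take a fresh name $F$ of signature $W$ and add $G\sqsubseteq\pi[M]F$. If $W=M$, let $F$ be $G$ instead. Add
\[\pi[X]F\sqsubseteq\pi^{\le2^k}[X]F.\]
Different cells of a block extend to different $F$-tuples with the same $X$-projection, so a block has at most $2^k$ cells. In the standard model, let $F$ consist of the cells padded with $*$. The only counted pair is $(W,X)$.

(b) Declare $M'$ a key of $E_\to$ and of $E_\uparrow$, and $M$ a key of $E_=$. Declare $X$ a key of the Boolean combination that selects the cells at the origin. These keys hold in the standard model. In any model, a cell is now the right successor of at most one cell, and the upper successor of at most one. So, within a block, the number of cells at a position cannot decrease when we move right or up. On a torus it is then constant, and at the origin it is $1$.

(c) Here $X=\{U_0\}$. Take fresh names $H_0,\dots,H_k$ of signature $M$ and add, for $0\le i<k$,
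\[
\gob H_0\sqsubseteq\exists[U_0]G,\quad
\gob H_{i+1}\sqsubseteq\exists[U_0]H_i\sqcup\exists[U]H_i,\quad
\gob G\sqsubseteq\exists[U]H_k.
\]
In a finite model with $b$ blocks, the injectivity of $\imath$ gives $|H_0|\le b$, $|H_{i+1}|\le2|H_i|$ and $|G|\le|H_k|$. So $|G|\le2^kb$, and every block has exactly $2^k$ cells.

In the standard model, let each $H_i$ have $2^i$ tuples, with all components fresh and distinct. Let $\imath$ map the tuple of $H_0$ to $*$. Let it map $H_{i+1}$ bijectively onto the $U_0$-values and $U$-values of $H_i$, and $G$ bijectively onto the $U$-values of $H_k$. This finite partial injection extends to an injection on all tuples.\qed
\end{proof}

\begin{corollary}\label{cor:dich}
Assume $\Exp\ne\NExp$, and let numbers be written in binary. For the KBs over a frame $(\T,\K)$:
\begin{enumerate}
\item satisfiability is in \Exp{} iff every pair in $\K$ is safe;
\item finite satisfiability is in \Exp{} iff $\T$ is a multitree.
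\end{enumerate}
In these cases the problems are \Exp-complete.
\end{corollary}
\begin{proof}
A clash in a subfamily of $\T$ is a clash in $\T$. So KBs over the frame inherit safety and, by Lemma~\ref{lem:multi}, the multitree property. Apply Corollaries~\ref{cor:main} and~\ref{cor:fin} and Theorem~\ref{th:hard}. The reduction from $\mathcal{ALC}$ works over every frame.\qed
\end{proof}

Some of the remaining frames are undecidable. The first statement below is a version of known results on dependencies and guarded logics (cf.~\cite{AFPS,Gr}), and we prove it as a step towards the second. The second uses the fact, familiar from~\cite{CKV}, that a cycle of cardinality inequalities forces dependencies in a finite database.

\begin{theorem}\label{th:undec}
For KBs with three attributes, satisfiability is undecidable. Finite satisfiability is undecidable even if these KBs have no counting projections, and hence are safe.
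\end{theorem}
\begin{proof}
It is undecidable whether a finite set of tiles can tile $\mathbb Z^2$, and also whether it can do so periodically in both directions (Berger; Gurevich and Koryakov; see~\cite{BGG}).

Use attributes $U_0,U_1,U_2$, with indices modulo $3$, and three \emph{directions} $a,b,c$. Take concept names $P_0,P_1,P_2$, declare them pairwise disjoint, and assert $P_0(o)$. For each direction $d$, take names $F_{i,d}$ of signature $\{U_i,U_{i+1}\}$. For each ordering $\rho=(d_0,d_1,d_2)$ of the directions, take a ternary name $T_\rho$ and add, for all $i$,
\[\exists[U_i]T_\rho\equiv P_i,\qquad\pi[U_i,U_{i+1}]T_\rho\equiv F_{i,d_i}.\]
Use the tiles as concept names and require them to cover each $P_i$. For all $i$, add $D\sqcap\exists[U_i]\sigma_{U_{i+1}:D'}F_{i,a}\sqsubseteq\bot$ whenever the tiles $D,D'$ do not match horizontally. Add the same axioms with $F_{i,b}$ for vertical mismatches. Finally, declare $U_i$ a key of each $F_{i,d}$.

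In a model, the relations $F_{0,d},F_{1,d},F_{2,d}$ together define a function $g_d$ on $P=P_0\cup P_1\cup P_2$. Every element of $P$ occurs in every $T_\rho$, so composing $g_a,g_b,g_c$ in any order gives the identity. These functions are therefore bijections, and $g_ag_b=g_c^{-1}=g_bg_a$. Choose for each element of $P$ a tile containing it, and put the tile of $g_a^xg_b^y(o^\I)$ at $(x,y)$. This is a tiling, and it is periodic if $P$ is finite.

Conversely, a tiling gives a model with $P_i=\{(x,y):x+y\equiv i\pmod 3\}$. The directions $a,b,c$ are the translations by $(1,0)$, $(0,1)$ and $(-1,-1)$, and $T_\rho$ consists of the triples $(z,\,z+d_0,\,z+d_0+d_1)$ with $z\in P_0$. For a periodic tiling, work modulo a common period divisible by $3$ and add $\aleph_0$ unused elements. This gives a finite model.

For the second statement, replace the keys by the following axioms, with fresh ternary names $H_i$:
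\begin{align*}
\gob H_i&\sqsubseteq P_i,&\gob F_{i,a}&\sqsubseteq\exists[U_0]H_i,\\
\gob F_{i,b}&\sqsubseteq\exists[U_1]H_i,&\gob F_{i,c}&\sqsubseteq\exists[U_2]H_i.
\end{align*}
In a finite model, $|F_{i,d}|\le|H_i|\le|P_i|=|\exists[U_i]F_{i,d}|$, so the keys still hold. In the model built from a periodic tiling, the $F_{i,d}$ are pairwise disjoint and $|F_{i,d}|=|P_i|$. Let $H_i$ have $|P_i|$ tuples, with all components fresh and distinct. Let $\imath$ map $H_i$ onto $P_i$, and $F_{i,a},F_{i,b},F_{i,c}$ onto the three columns of $H_i$. This finite partial injection extends to all tuples, and the new axioms hold.\qed
\end{proof}

\section{Conclusions}

The cardinality condition of \DLRpm{} is unnecessary, and its multitree condition can be weakened to the safety of the counted pairs, with no increase in complexity. For finite models the cardinality condition is again unnecessary, but the multitree condition must stay. With binary numbers and assuming $\Exp\ne\NExp$, these are the exact boundaries of \Exp{} among fragments defined by frames.

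We have not determined which of the \NExp-hard frames are decidable. With unary numbers, the classification of unrestricted satisfiability also remains open for frames in which only some pairs may be counted.

\end{document}
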